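# Learning the Kalman Filter from $O(1/\epsilon)$ Cost Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many scalar cost evaluations are needed to learn the infinite-horizon Kalman filter of an unknown, possibly open-loop unstable, linear system to parameter accuracy $\epsilon$. The best previous bound is $\tilde O(\epsilon^{-2})$ two-point evaluations. When the Kalman filter is a controllable realization, we show that $O(\epsilon^{-1})$ one-point evaluations and $O(\epsilon^{-2})$ simulated time steps suffice. More generally, $O(\epsilon^{-2}/H+\epsilon^{-1})$ rollouts of length at most $H\gtrsim\log(1/\epsilon)$ suffice. We prove lower bounds that match the simulated time and the first term up to constants, and the second term up to a factor $\log(H/\epsilon)$. The second term is caused by instability: for stable systems, a constant number of evaluations is enough.

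## 1 Introduction

Policy search from cost evaluations is well understood for the linear-quadratic regulator (LQR) [3, 4]. With one-point feedback and no stabilizing initial gain, $\tilde O(\epsilon^{-2})$ evaluations give an $\epsilon$-accurate LQR gain [5]. For noise-free LQR with a stabilizing initial gain, logarithmically many two-point evaluations suffice [6]. The Kalman filtering (KF) problem poses a further difficulty. A filter cannot stabilize the plant, so its parameter errors multiply a state that may grow exponentially.

Zhang, Hu and Başar [1] gave the first sample complexity bound for this problem. Their receding-horizon policy gradient (RHPG) method is stated to return an $\epsilon$-accurate filter after $\tilde O(\epsilon^{-2})$ two-point evaluations, and the extended version [2] has the same rate. We know of no better bound, and no lower bound, for this oracle. Other work on learning filters uses different information. Umenberger et al. [7] use exact oracles for a stable plant, and Talebi et al. [8] assume known dynamics. Tsiamis et al. [9] observe the outputs, and Ye et al. [10] also query the state of a stable plant.

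In this work, we improve the exponent from $2$ to $1$ while using only one-point feedback, and we show that the new exponent is optimal for rollouts of polynomial length.

| | Feedback | Rollout length | Evaluations | Time steps |
|---|---|---|---|---|
| RHPG [1, 2] | two-point | $O(\log\epsilon^{-1})$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ |
| Theorem 4.1 | one-point | $O(\log\epsilon^{-1})$ | $O(\epsilon^{-2}/\log\epsilon^{-1})$ | $O(\epsilon^{-2})$ |
| Theorem 4.1 | one-point | $O(\epsilon^{-1})$ | $O(\epsilon^{-1})$ | $O(\epsilon^{-2})$ |
| Theorem 4.2 | one-point | $\mathrm{poly}(\epsilon^{-1})$ | $\Omega(\epsilon^{-1}/\log\epsilon^{-1})$ | $\Omega(\epsilon^{-2})$ |

These upper bounds require the optimal filter to be controllable, which is also implicit in [1] (Remark 2.3). Without that condition, we obtain $O(\epsilon^{-2})$ one-point evaluations of length two.

The idea of lengthening the horizon one step at a time comes from [1]. We also borrow backtracking from noisy search [11], random-sign perturbations from stochastic approximation [12], and Le Cam's one-step correction [13, §5.7].

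### 1.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\rho(\cdot)$ for the spectral radius. The coordinate vectors are $\mathbf e_i$. For a random vector, $|u|_2=(\mathbb E|u|^2)^{1/2}$. The constant $c$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the system class $\Theta$ defined below.

## 2 Preliminaries

### 2.1 Infinite-Horizon Kalman Filtering

The plant is
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(\bar x_0,X_0)$, $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,V)$ are independent. The unknown tuple $(A,C,W,V,\bar x_0,X_0)$ lies in a compact set $\Theta$ on which $W,V,X_0>0$ and $(C,A)$ is observable. This set may be arbitrarily large, and the learner uses it only to choose tuning constants. There is no restriction on $\rho(A)$.

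Let $\Sigma^*>0$ solve the filter Riccati equation [14]
$$\Sigma^*=A\Sigma^*A^\top-L^*\Lambda^*L^{*\top}+W,\qquad \Lambda^*=C\Sigma^*C^\top+V,\qquad L^*=A\Sigma^*C^\top\Lambda^{*-1}.$$
The Kalman filter is $\hat x_{t+1}=F^*\hat x_t+L^*y_t$, where $F^*=A-L^*C$. As in [1], the goal is to approximate $\pi^*=[F^*\ L^*]$ in spectral norm. We put $\tau=\operatorname{Tr}\Sigma^*$.

### 2.2 Finite-Horizon Cost Evaluations

**Assumption 2.1.** In one oracle call, the learner submits a horizon $h\ge1$ and matrices $\pi_t=[F_t\ G_t]$ for $t<h$. The simulator draws fresh noise, runs $\hat x_{t+1}=F_t\hat x_t+G_ty_t$ from $\hat x_0=\bar x_0$, and returns only
$$J_h=\sum_{t=0}^h|x_t-\hat x_t|^2 .$$

This is the simulator of [1] without the ability to evaluate two filters on the same noise. We denote the number of calls by $K$, the largest allowed horizon by $H$, and the sum of the horizons by $T$.

**Assumption 2.2.** The pair $(A,L^*)$, or equivalently $(F^*,L^*)$, is controllable throughout $\Theta$.

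**Remark 2.3.** This is the discrete-time form of Assumption 2.4 in [7]. It is also necessary for the horizon-independent strong convexity used in Section 4 of [1]. Indeed, suppose $u^*A=\lambda u^*$ and $u^*L^*=0$ with $u\neq0$. Then $u^*F^*=\lambda u^*$, so $|\lambda|<1$. Along the time-varying Kalman filter, $u^*\hat x_t$ therefore tends to zero geometrically in mean square, and the Hessians of the RHPG subproblems degenerate. In [2] this is avoided by a stronger simulator, which injects common noise into the state and its estimate.

## 3 Growing-Horizon Newton Search

Assumption 2.2 is in force in this section, except in Proposition 3.2.

### 3.1 Geometry of Long Rollouts

We always submit $F_0=0$, so a filter behaves as if $\hat x_0=0$. Two independent calls give one *sample* $(J_{2N}-J_N)/N$, whose mean is
$$\phi_N=\frac1N\sum_{t=N+1}^{2N}|x_t-\hat x_t|_2^2 .$$

Let $\xi_t$ be the $L^2$ projection of $x_t$ onto the linear span of the entries of $y_0,\dots,y_{t-1}$, with no constant term. Put $z_t=(\xi_t^\top,y_t^\top)^\top$ and $\Gamma=[I\ C^\top]^\top$. For $D\in\mathbb R^{n\times(n+m)}$ and any matrix $\Delta$ with $n$ columns, define
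$$\|D\|_N^2=\frac1N\sum_{t=N+1}^{2N}\Big|\sum_{j<t}(F^*)^{t-1-j}Dz_j\Big|_2^2,\qquad \langle\Delta\rangle_N^2=\frac1N\sum_{t<2N}\sum_{k\le t}\|\Delta A^k\|_F^2 .$$
The norm $\|\cdot\|_N$ is unknown to the learner and can be exponentially ill-conditioned. Measured in this norm, however, the cost is nearly quadratic, uniformly in $N$.

**Lemma 3.1.** There are constants $\gamma\in(0,1)$, $r_*>0$ and $t_0$ such that the following hold for $N\ge t_0$.

(a) $\|D\|_N^2\asymp\|D\|_F^2+\langle D\Gamma\rangle_N^2$ and $\|D\|_{N+1}\asymp\|D\|_N$.

(b) If $\|D\|\le r_*$, then $\|D\|_N^2\lesssim(\phi_N(\pi^*+D)-\tau)_++\gamma^N$. If also $\|D\|_N\le1$, then
$$\phi_N(\pi^*+D)=\tau+\|D\|_N^2+O(\|D\|_N^3+\gamma^N).$$

(c) If $\|D\|\le r_*$, a sample at $\pi^*+D$ has variance $O(N^{-1}+\|D\|_N^4)$.

The proof is in Appendix A.

### 3.2 Algorithm Design

The following result, proved in Appendix B, supplies the starting point.

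**Proposition 3.2.** For small $\epsilon$, and without Assumption 2.2, $O(\epsilon^{-2})$ calls of horizon at most two determine $A,C,W,V,\Sigma^*$ and $\pi^*$ within $\epsilon$, with probability at least $0.99$.

Our algorithm uses this result only at constant accuracy. It then tracks both the filter and the norm $\|\cdot\|_N$ as $N$ grows.

Let $d=n(n+m)$. A *frame* is a pair $(\pi,B)$, where $B:\mathbb R^d\to\mathbb R^{n\times(n+m)}$ is linear. It is *$(N,r,M)$-accurate* if
$$\|\pi-\pi^*\|_N\le Mr,\qquad M^{-1}|u|\le\|Bu\|_N\le M|u|\quad\text{for all }u.$$

A *Newton step at $(N,r)$* estimates $\phi_N$ by averaging samples at the probes
$$\pi+rBu,\qquad u\in\{0,\ \pm\mathbf e_i,\ \mathbf e_i+\mathbf e_j\ (i<j)\}.$$
It interpolates these estimates, divided by $r^2$, by a quadratic $\hat q(u)=(u-\hat u)^\top\hat Q(u-\hat u)+\text{const}$. It returns the frame $(\pi+rB\hat u,\ B\hat Q^{-1/2})$.

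The constants $M,r_0,N_0$ below are fixed in Appendix C, and the integer $p$ in Appendix D.

**Algorithm 1.** The inputs are $\epsilon$ and a multiple $N$ of $p$ with $c\log(1/\epsilon)\le N\le1/\epsilon$. Put $r=\sqrt\epsilon$ and $k_\epsilon=\lceil c/(N\epsilon^2)\rceil$.

1. **Initialize.** Apply Proposition 3.2 at constant accuracy to get a model, its filter $\pi^{(0)}$, and an estimate $\hat\tau$. Let $B^{(0)}$ be an isometry onto the norm $(\|D\|_F^2+\langle D\Gamma\rangle_{N_0}^2)^{1/2}$ of that model. Place $(\pi^{(0)},B^{(0)})$ at level $0$ of a stack.

2. **Grow the horizon.** Put $h_j=\min\{N_0+j,N\}$ and run $4N$ rounds. In each round, if the top frame has level $j$, apply to it a Newton step at $(h_{j+1},r_0)$ with a constant number of samples. Push the result if all of the following hold:
   - (T1) every probe is within $r_*/2$ of $\pi^{(0)}$, which is checked before sampling;
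   - (T2) every estimate is at most $\hat\tau+10M^2r_0^2$;
   - (T3) $\hat Q\ge I/(2M^2)$.

   Otherwise pop the top frame, unless $j=0$. At the end, choose uniformly among the frames of level at least $N$.

3. **Shrink the radius.** For $r_j=2^{-j}r_0$, $j=1,2,\dots$, apply a Newton step at $(N,r_j)$ with $\lceil c\,r_j^2\epsilon^{-1}(1+N^{-1}r_j^{-4})\rceil$ samples per probe. Stop after the first $r_j\le r$. Call the resulting frame $(\pi,B)$, with $\pi=[F\ G]$.

4. **Estimate the output map.** Take a basis $(b_i)$ of $\mathbb R^{n+m}$ that is orthonormal for $|b|_B=|B^{-1}(\mathbf e_1b^\top)|$. For $b\in\{b_i,\ b_i+b_j\ (i<j)\}$, sample the filter $\pi_t=\pi+s_t\sqrt r\,\mathbf e_1b^\top$. The $s_t$ are independent uniform signs, shared by the two calls of a sample. Estimate the cost increase over $\pi$ using $k_\epsilon$ samples of each filter. Define the symmetric matrix $\hat Z$ by equating these estimates to $r\,b^\top\hat Zb$, and set
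$$\hat C=\hat Z_{21}\hat Z_{11}^{-1},\qquad \hat\Lambda=\frac{[-\hat C\ I]\,\hat Z\,[-\hat C\ I]^\top}{N^{-1}\sum_{j<2N}a_j},\qquad a_j=\sum_{t=\max(j,N)+1}^{2N}|F^{t-1-j}\mathbf e_1|^2 .$$

5. **Correct.** Return the filter (3.5) below.

If an operation is undefined, the current round of Step 2 is rejected. In any other part of the algorithm, the output is then $0$.

**Theorem 3.3.** For small $\epsilon$, Steps 1–4 use $O(1/(N\epsilon^2))$ calls. With probability at least $0.94$,
$$\|\pi-\pi^*\|_N+\langle C-\hat C\rangle_N+\|\hat\Lambda-\Lambda^*\|\lesssim\sqrt\epsilon.\tag{3.1}$$

The proof is in Appendix C.

### 3.3 Bias Correction

By (3.1), the residual $y_t-\hat C\hat x_t$ has bounded average power even when $y_t$ grows exponentially. We can therefore perturb the filter by a constant multiple of this residual and still obtain samples of variance $O(1/N)$.

A *burst* is a sequence $U=(U_0,\dots,U_{n+1})$ of $n\times m$ matrices with entries in $\{0,\pm1\}$. Pad it with zeros to length $p$ and repeat it periodically. Its associated filter is
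$$\hat x'_{t+1}=F\hat x'_t+Gy_t+U_t(y_t-\hat C\hat x'_t).\tag{3.2}$$
Let $\hat m_U$ estimate the increase in $\phi_N$ over $\pi$, using $k_\epsilon$ samples of each filter.

We fit these numbers by a model that is linear in $\vartheta=(\Lambda,\Delta_0,\Delta_1,\Delta_2)$, with $\Lambda$ symmetric. The target value is
$$\vartheta^*=(\Lambda^*,\ L^*-G,\ A-F-GC,\ C-\hat C).$$
Put $\hat A=F+G\hat C$. Choose $\sigma\in[\gamma^{-1/8},\gamma^{-1/4}]$ as far as possible from the moduli of the eigenvalues of $\hat A$. Let $\hat\Pi$ be the spectral projector of $\hat A$ for the disc $|z|<\sigma$. For $k\ge1$ and $s<t$, define
$$\Xi_k=\hat A^{k-1}\hat\Pi G\hat\Lambda,\quad R_1=\Delta_0\hat\Lambda,\quad R_{k+1}=FR_k+\Delta_1\Xi_k,\quad T_k=\hat CR_k+\Delta_2\Xi_k,\tag{3.3}$$
$$\Phi_{ts}=(F-U_{t-1}\hat C)\cdots(F-U_{s+1}\hat C)U_s,$$
$$\psi_{ts}=\operatorname{Tr}\Phi_{ts}^\top\Big(\Phi_{ts}\Lambda+2\sum_{s<j<t}\Phi_{tj}T_{j-s}-2R_{t-s}\Big),\qquad \ell_U(\vartheta)=\frac1N\sum_{t=N+1}^{2N}\sum_{s<t}\psi_{ts}.$$
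Let $\hat\vartheta$ solve the linear least-squares problem
$$\min_\vartheta\ \sum_Up^2\big(\ell_U(\vartheta)-\hat m_U\big)^2+\sum_{i=1}^2\|\Delta_i(I-\hat\Pi)\|_F^2.\tag{3.4}$$
The output is
$$\hat\pi=[\,F+\hat\Delta_1-\hat\Delta_0\hat C\quad G+\hat\Delta_0\,].\tag{3.5}$$

**Theorem 3.4.** For small $\epsilon$, Step 5 uses $O(1/(N\epsilon^2))$ calls. Given (3.1), it achieves $\|\hat\pi-\pi^*\|\lesssim\epsilon$ with probability at least $0.99$.

The proof is in Appendix D. It allows eigenvalues on the unit circle, repeated eigenvalues and Jordan blocks.

## 4 Convergence and Sample Complexity

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, there are constants $c,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$, $\delta\in(0,1/2)$ and $H\ge c\log(1/\epsilon)$, an algorithm with horizons at most $H$ and
$$K\le c\Big(\frac1{H\epsilon^2}+\frac1\epsilon\Big)\log\frac1\delta,\qquad T\le\frac c{\epsilon^2}\log\frac1\delta$$
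returns, with probability at least $1-\delta$, a filter $\hat\pi=[\hat F\ \hat G]$ such that $\|\hat\pi-\pi^*\|\le\epsilon$ and $\rho(\hat F)<1$.

Without Assumption 2.2, the same guarantee holds with $H=2$ and $K\le c\,\epsilon^{-2}\log(1/\delta)$.

*Proof.* Let $N$ be the largest multiple of $p$ not exceeding $\min\{H/2,1/\epsilon\}$. After rescaling $\epsilon$ by a constant, Theorems 3.3 and 3.4 give error at most $\epsilon/3$ with probability at least $0.9$. They use $O(1/(N\epsilon^2))$ calls of horizon at most $2N$.

Repeat this $O(\log(1/\delta))$ times, and select an output that is within $2\epsilon/3$ of more than half of the outputs. By Hoeffding's inequality, with probability at least $1-\delta$ a majority of the outputs are $\epsilon/3$-accurate. The selected one is then $\epsilon$-accurate, and it is stable if $\epsilon\le r_*$. The last claim follows in the same way from Proposition 3.2. ∎

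For the converse, let $\Theta_0$ consist of the scalar systems with $A\in[2,3]$, $V\in[1,2]$, $C=W=\bar x_0=1$ and $X_0=25$. These satisfy Assumption 2.2 and the assumptions of [1].

**Theorem 4.2.** Suppose an adaptive, randomized algorithm with budgets $K,H,T$ returns an $\epsilon$-accurate filter with probability at least $2/3$ on every system in $\Theta_0$. Then, for small $\epsilon$,
$$T\gtrsim\frac1{\epsilon^2},\qquad K\gtrsim\frac1{H\epsilon^2}+\frac1{\epsilon\log(H/\epsilon)} .$$

The proof is in Appendix E. Informally, $K$ calls reveal only $\tilde O(K)$ bits of $A$. At that precision, the cost of any filter depends essentially on only $\tilde O(K)$ directions of the measurement noise. All the calls together then amount to $\tilde O(K^2)$ observations of that noise, whereas estimating $V$ requires order $\epsilon^{-2}$.

The $\epsilon^{-1}$ term disappears for stable plants, as we prove in Appendix F.

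**Proposition 4.3.** Under Assumptions 2.1 and 2.2, if $\rho(A)<1$ throughout $\Theta$, the guarantee of Theorem 4.1 is attained with $O(\log(1/\delta))$ calls of horizon $O(\epsilon^{-2})$.

**Remark 4.4.** Here $\epsilon$ measures distance in policy, as in [1]. The $\tilde O(1/\varepsilon)$ bound for LQR in [4] concerns a cost gap $\varepsilon$, and corresponds to $\tilde O(\epsilon^{-2})$ in policy distance.

## 5 Discussion and Future Directions

Our results concern the dependence on $\epsilon$ and $H$. Some constants come from compactness, and the number of bursts is exponential in the dimensions. The method uses only cost values, but it fits local models, so Theorem 4.1 is not a statement about vanilla policy gradient. We work in exact arithmetic; for unstable plants, the required number of digits grows with the horizon.

As in [1], the guarantee concerns parameter accuracy and stability of the filter. For an unstable plant, this does not by itself imply a finite infinite-horizon mean-square error.

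Two questions remain open. The first is the logarithmic gap between Theorems 4.1 and 4.2 when $H\gg1/\epsilon$. The second is whether two-point feedback can remove the $\epsilon^{-1}$ term in general dimension. Our bounds on $T$ and the term $\epsilon^{-2}/H$ apply to that oracle as well.

## 6 Conclusion

A controllable Kalman filter can be learned from $O(1/\epsilon)$ one-point cost evaluations and an optimal $O(1/\epsilon^2)$ simulated steps, without open-loop stability or an initial filter. For unstable plants and rollouts of polynomial length, the number of evaluations is optimal up to one logarithm.

## Appendix

### A. Proof of Lemma 3.1

**The reference predictor.** The innovations $\iota_t=y_t-C\xi_t$ are orthogonal in $L^2$, with second moments $\Lambda_t$, and $\xi_{t+1}=A\xi_t+L_t\iota_t$. Here $\Sigma_t,L_t,\Lambda_t$ come from the Riccati recursion started at $\Sigma_0=\mathbb Ex_0x_0^\top$ [14].

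Since $F^*\Sigma^*F^{*\top}\le\Sigma^*-W$, the matrix $F^*$ is a strict contraction in a norm uniformly equivalent to the Euclidean norm. So, for suitable $r_*$ and $\gamma$, every product of $k$ matrices within $r_*$ of $F^*$ is $O(\gamma^k)$.

Comparison with the constant gain $L^*$ shows that $\Sigma_t$ is bounded. Also $\Sigma_t\gtrsim I$ and $(A-L_tC)\Sigma_t(A-L_tC)^\top\le\Sigma_{t+1}$, so consecutive products of the $A-L_tC$ are bounded. The identity $\Sigma_{t+1}-\Sigma^*=(A-L_tC)(\Sigma_t-\Sigma^*)F^{*\top}$ gives
$$\|\Sigma_t-\Sigma^*\|+\|L_t-L^*\|+\|\Lambda_t-\Lambda^*\|\lesssim\gamma^t.\tag{A.1}$$
We enlarge $\gamma$ slightly to absorb the polynomial factors produced by convolving these bounds.

For any filter $\pi_t=\pi^*+D_t$,
$$\hat x_{t+1}-\xi_{t+1}=F_t(\hat x_t-\xi_t)+D_tz_t+(L^*-L_t)\iota_t,\tag{A.2}$$
and orthogonality gives
$$\phi_N=\tau+O(\gamma^N)+\frac1N\sum_{t=N+1}^{2N}|\hat x_t-\xi_t|_2^2.\tag{A.3}$$

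**Part (a).** Put $[\Delta]_t^2=\sum_{k\le t}\|\Delta A^k\|_F^2$. Since $\Sigma_0,W\asymp I$, we have $|\Delta x_t|_2\asymp[\Delta]_t$. Moreover, $|z_t-\Gamma x_t|_2\lesssim1$.

By controllability and (A.1), for $t\ge t_0$,
$$\mathbb E\xi_t\xi_t^\top\ge\sum_{k=1}^nA^{k-1}L_{t-k}\Lambda_{t-k}L_{t-k}^\top(A^\top)^{k-1}\gtrsim I.$$
As $y_t=C\xi_t+\iota_t$, it follows that $\mathbb Ez_tz_t^\top\gtrsim I$. Hence $|Dz_t|_2\lesssim[D\Gamma]_t+\|D\|$ for every $t$, and the reverse inequality holds for $t\ge t_0$. The right side is nondecreasing in $t$.

For $\|F-F^*\|\le r_*$, let $u_t=\sum_{j<t}F^{t-1-j}Dz_j$. Young's convolution inequality, the identity $Dz_t=u_{t+1}-Fu_t$, and this monotonicity give
$$\frac1N\sum_{t=N+1}^{2N}|u_t|_2^2\asymp\frac1N\sum_{t=N+1}^{2N-1}|Dz_t|_2^2\asymp\frac1N\sum_{t<2N}|Dz_t|_2^2\asymp\|D\|_F^2+\langle D\Gamma\rangle_N^2.\tag{A.4}$$
Taking $F=F^*$ proves the first claim. The second follows because Cayley–Hamilton gives $[\Delta]_{t+1}\lesssim[\Delta]_t$ for $t\ge n-1$.

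**Part (b).** Let $F$ be the first block of $\pi^*+D$, and let $g^2$ be the left side of (A.4). By (A.2) and (A.3),
$$\phi_N-\tau=(g+O(\gamma^N))^2+O(\gamma^N).$$
We have $g\asymp\|D\|_N$. Since $\sum_k\|F^k-(F^*)^k\|\lesssim\|D\|$, we also have $|g-\|D\|_N|\lesssim\|D\|_N^2$. Both claims follow.

**Part (c).** We prove a more general bound. Suppose the gains are bounded and $\|F_{t-1}\cdots F_s\|\lesssim\gamma^{(t-s)/2}$. Then
$$\operatorname{Var}(\text{sample})\lesssim\frac1N+\Big(\frac1N\sum_{t<2N}|(A-F_t-G_tC)x_t|_2^2\Big)^2.\tag{A.5}$$
The $t=0$ term of the cost has bounded variance. For the other terms, the error $e_t=x_t-\hat x_t$ obeys
$$e_{t+1}=F_te_t+(w_t-G_tv_t)+(A-F_t-G_tC)x_t,$$
started from $x_0$. Split the stacked vector as $e=e'+e''$, where $e''$ is the response to the last term. Let $S,S',S''$ be the three second-moment matrices.

Young's inequality gives $\|S'\|\lesssim1$ and $\operatorname{Tr}S''\lesssim\sum_t|(A-F_t-G_tC)x_t|_2^2$. Every Gaussian vector, centered or not, satisfies $\operatorname{Var}|e|^2\le2\|S\|_F^2$. Since $0\le S\le2S'+2S''$, we get $\|S\|_F\lesssim\sqrt N+\operatorname{Tr}S''$. This proves (A.5), and (c) is the case $A-F_t-G_tC=-D\Gamma$. ∎

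### B. Proof of Proposition 3.2

Let $\chi$ be the first entry of $y_0$. Write $\tilde{\mathbb E}[\cdot]=\mathbb E[\chi^2\,\cdot\,]$ and $S_t=\tilde{\mathbb E}x_tx_t^\top$. For $u\ne0$, the choices $G_0=u\mathbf e_1^\top$, $F_1=u'u^\top/|u|^2$ and $G_1=\mathbf e_1g^\top$ give
$$\hat x_1=\chi u,\qquad \hat x_2=\chi u'+\mathbf e_1g^\top y_1.$$
Let $J_h^0$ be the cost of the zero filter. Then
$$J_2=J_2^0-2\big[\chi(u^\top x_1+u'^\top x_2)+x_{2,1}g^\top y_1\big]+\chi^2(|u|^2+|u'|^2)+2\chi u_1'g^\top y_1+(g^\top y_1)^2.$$

For $h=1,2$, the functions $\mathbb EJ_h$ and $\mathbb E(J_h)^2$ are thus polynomials of degree at most four in $(u,u',g)$. Interpolate them on a fixed finite set with $u\neq0$. By Chebyshev's inequality, $O(\epsilon^{-2})$ calls determine all their coefficients within $\epsilon$ with probability $0.99$. These coefficients give the following quantities.

- The quadratic part of $\mathbb EJ_1$ gives $\mathbb E\chi^2\gtrsim1$.
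- Put $\beta_h=\tilde{\mathbb E}J_h^0/2$. The quadratic parts of $\mathbb E(J_h)^2$ at $g=0$ give $S_1+\beta_1I$, $S_1+\beta_2I$, $S_2+\beta_2I$ and $\tilde{\mathbb E}x_2x_1^\top$. Since $\beta_2-\beta_1=\operatorname{Tr}S_2/2$, we recover $\beta_2$, $S_1$ and $S_2$.
- The coefficient of $u_iu_1'g_j$ in $\mathbb E(J_2)^2$ is $-8\tilde{\mathbb E}x_{1,i}y_{1,j}$.
- The part of $\mathbb E(J_2)^2$ of degree two in each of $u$ and $g$ is $2|u|^2\tilde{\mathbb E}(g^\top y_1)^2$.

Independence of the noises gives $S_1\ge W\,\mathbb E\chi^2$ and
$$\tilde{\mathbb E}x_2x_1^\top=AS_1,\qquad\tilde{\mathbb E}y_1x_1^\top=CS_1,$$
$$S_2=AS_1A^\top+W\,\mathbb E\chi^2,\qquad\tilde{\mathbb E}y_1y_1^\top=CS_1C^\top+V\,\mathbb E\chi^2.$$
These equations determine $A,C,W,V$ within $O(\epsilon)$.

The derivative of the Riccati equation in $\Sigma$ is the invertible map $X\mapsto X-F^*XF^{*\top}$. Hence $\Sigma^*$ and $\pi^*$ are Lipschitz in the system parameters near $\Theta$. Rescaling $\epsilon$ completes the proof. ∎

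### C. Proof of Theorem 3.3

**Lemma C.1.** For each $M'\ge1$ and all sufficiently small $\alpha>0$, the following holds. Suppose $h\ge t_0$, $s\le\alpha$, $\gamma^h\le\alpha s^2$, and every estimate has error at most $\alpha s^2$. Then a Newton step at $(h,s)$ maps an $(h,s,M')$-accurate frame to an $(h,s,2)$-accurate frame.

*Proof.* Let $q(u)=\|\pi-\pi^*+sBu\|_h^2/s^2$, and let $Q$ be the matrix of its quadratic part. By Lemma 3.1(b), the coefficients of $\hat q-\tau/s^2-q$ are $O_{M'}(\alpha)$. This step uses only the upper bounds in the definition of accuracy.

Now $M'^{-2}I\le Q\le M'^2I$, and the minimizer $u^*=B^{-1}(\pi^*-\pi)/s$ of $q$ satisfies $|u^*|\le M'^2$. Hence $\hat u-u^*$ and $\hat Q^{-1/2}Q\hat Q^{-1/2}-I$ are $O_{M'}(\alpha)$. ∎

**Step 1 and the constants.** By Lemma 3.1(a), there is $M_0\ge2$, independent of $N_0$ and $r_0$, such that a sufficiently accurate initial model gives an $(N_0,r_0,M_0)$-accurate frame. Choose $M\ge2M_0$ so that $(h,s,M_0)$-accuracy implies $(h+1,s,M)$-accuracy.

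Below we obtain a constant $M'\ge M$ that depends only on $M$ and $\Theta$. Take $r_0=\alpha\le1$ sufficiently small in terms of $M'$, and then $N_0\ge t_0$ with $\gamma^{N_0}\le\alpha r_0^2$. Choose the initial accuracy last, so that also $|\hat\tau-\tau|\le r_0^2$ and $\|\pi^{(0)}-\pi^*\|\le r_*/4$. Step 1 fails with probability at most $0.01$.

**Step 2.** Call a frame at level $j$ *good* if it is $(h_j,r_0,M_0)$-accurate, and *bad* otherwise. Put $\bar\phi=\max_\Theta\tau+11M^2$. Call a round *clean* if every estimate taken has relative error at most $\alpha r_0^2/(2\bar\phi)$.

Under (T1), Lemma 3.1(b,c) and $\phi_h\ge\operatorname{Tr}W$ show that a sample has variance $O(\phi_h^2)$. A constant sample size therefore makes each round clean with conditional probability at least $1-10^{-4}$. In a clean round, the absolute errors are at most $\alpha r_0^2$ if the input is good or if (T2) holds.

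*A clean round accepts a good frame.* Its probes have distance at most $(1+\sqrt2)Mr_0$ from $\pi^*$ in the current norm. This gives (T1) and, by Lemma 3.1(b), (T2). The bounds $Q\ge M^{-2}I$ and $\hat Q-Q=O_M(\alpha)$ give (T3).

*A clean round pushes only good frames.* By (T1), (T2) and Lemma 3.1(b), every probe has distance $O(Mr_0)$ from $\pi^*$ in the current norm. This gives both upper bounds in the definition of accuracy, with constant $O(M)$. Thus $\hat Q-Q=O_M(\alpha)$, and (T3) gives $Q\ge I/(4M^2)$. The input is therefore $(h_{j+1},r_0,M')$-accurate with $M'=O(M)$, and Lemma C.1 applies.

Suppose $\nu$ rounds are not clean. Each clean rejection removes a bad frame, which was pushed in an unclean round. So there are at most $\nu$ rejections in total, the final level is at least $4N-2\nu$, and at most $\nu$ frames are bad.

By Markov's inequality, $\nu\le N/25$ with probability at least $0.99$. In that case there are at least $2N$ eligible frames, and the chosen one is bad with probability at most $0.02$.

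**Step 3.** Inductively, the input to the $j$th step is $(N,r_j,M)$-accurate. By Lemma 3.1(c) and Chebyshev's inequality, the error condition of Lemma C.1 fails with probability $O(\epsilon/(cr_j^2))$. For large $c$, these probabilities sum to at most $0.01$. The final frame is $(N,r,2)$-accurate.

**Step 4.** Let $\hat x$ and $\hat x'$ be the unperturbed and perturbed estimates. Let $\hat z_j$ and $z'_j$ be obtained by stacking them with $y_j$. The difference $\zeta=\hat x'-\hat x$ satisfies
$$\zeta_t=\sqrt r\sum_{j<t}s_jF^{t-1-j}\mathbf e_1\,b^\top z_j'.$$
Given the plant trajectory, the summands are martingale differences. The mean cost increase is therefore exactly
$$\frac rN\sum_{j<2N}a_j|b^\top z'_j|_2^2,\qquad\text{and}\qquad |b^\top z'_j|_2^2=|b^\top\hat z_j|_2^2+O(|\zeta_j|_2^2).$$

The weights satisfy $a_j\asymp1$ for $N\le j<2N$ and $a_j\lesssim\gamma^{N-j}$ for $j<N$. Equations (A.2) and (A.4) give, for every sign sequence,
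$$\frac1N\sum_ja_j|\hat x_j-\xi_j|_2^2\lesssim r^2,\qquad\frac1N\sum_ja_j|\hat x'_j-\xi_j|_2^2\lesssim r.$$
Thus the mean increase is $r\,b^\top Zb+O(r^2)$, where $Z=N^{-1}\sum_ja_j\mathbb Ez_jz_j^\top$. By (A.4), the norm $|b|_Z=(b^\top Zb)^{1/2}$ is equivalent to $|b|_B$.

Given the signs, a sample has variance $O(N^{-1}+r^2)$ by (A.5), and mean $\tau+O(r)$ by (A.2)–(A.4). Its total variance is $O(1/N)$, because $r^2\le1/N$. So, with probability at least $0.99$,
$$|u^\top(\hat Z-Z)b|\lesssim r|u|_Z|b|_Z\quad\text{for all }u,b.$$

Let $b^\top$ and $\hat b^\top$ be corresponding rows of $[-C\ I]$ and $[-\hat C\ I]$, and put $u=\hat b-b$. The second block of $u$ is zero. Orthogonality of the innovations gives $u^\top Zb=0$, and the definition of $\hat C$ gives $u^\top\hat Z\hat b=0$. Hence
$$u^\top\hat Zu=-u^\top(\hat Z-Z)b,\qquad\text{so}\qquad|u|_Z\lesssim r|b|_Z\lesssim r.$$
By Lemma 3.1(a), $\langle C-\hat C\rangle_N\lesssim r$. Since $[-C\ I]Z[-C\ I]^\top=N^{-1}\sum_ja_j\Lambda_j$, we also get $\|\hat\Lambda-\Lambda^*\|\lesssim r$.

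The failure probabilities sum to at most $0.06$. The number of calls is $O(N+\epsilon^{-1}+N^{-1}\epsilon^{-2})$, which is $O(N^{-1}\epsilon^{-2})$ because $N\le1/\epsilon$. ∎

### D. Proof of Theorem 3.4

An interval of length $k$ meets at most $k/p+2$ bursts. Each burst multiplies the bound on a transition product by a constant. For all sufficiently large $p$, these products are therefore $O(\gamma^{k/2})$, with a constant independent of $p$.

The circle $|z|=\sigma$ has distance $\gtrsim1$ from the spectrum of $\hat A$. By Cramer's rule, the resolvent is bounded on this circle, so $\|\hat A^k\hat\Pi\|\lesssim\sigma^k$. Consequently,
$$\|\Phi_{ts}\|\lesssim\gamma^{(t-s)/2},\qquad\|R_k\|+\|T_k\|\lesssim\sigma^k\|\vartheta\|,\qquad|\psi_{ts}|\lesssim\gamma^{(t-s)/4}\|\vartheta\|.\tag{D.1}$$

**Lemma D.1.** Given (3.1), the mean of $\hat m_U$ is $\ell_U(\vartheta^*)+O(\epsilon)$. Also, at $\vartheta^*$ we have $\Delta_i(I-\hat\Pi)=O(\epsilon)$ for $i=1,2$.

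*Proof.* In this proof, the $\Delta_i$ take their target values. By (3.1), $\|\Delta_0\|$, $\langle\Delta_1\rangle_N$, $\langle\Delta_2\rangle_N$ and $\|A-\hat A\|$ are all $O(r)$.

Let $\Pi$ be the spectral projector of $A$ for $|z|<\sigma$. The resolvents of $A$ and $\hat A$ differ by $O(r)$ on the circle, so $\|A^k\Pi-\hat A^k\hat\Pi\|\lesssim r\sigma^k$. For $j\ge1$, the matrix
$$Y_j=-\frac1{2\pi\mathrm i}\oint_{|z|=\sigma}z^{-j}(zI-A)^{-1}dz$$
satisfies $A^jY_j=I-\Pi$ and $\|Y_j\|\lesssim\sigma^{-j}$.

For $i=1,2$, the definition of $\langle\cdot\rangle_N$ gives $\|\Delta_iA^{2N}\|\lesssim\sqrt N\,r$. For $k<2N$, we thus have
$$\|\Delta_iA^k(I-\Pi)\|=\|\Delta_iA^{2N}Y_{2N-k}\|\lesssim\sqrt N\,r\,\sigma^{k-2N}.$$
Since $N\ge c\log(1/\epsilon)$, it follows that
$$\|\Delta_iA^k-\Delta_i\hat A^k\hat\Pi\|\lesssim r^2\sigma^k\qquad(0\le k<2N).\tag{D.2}$$
The case $k=0$ is the second claim.

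Put $d_t=\xi_t-\hat x_t$ and $\omega_t=\hat Cd_t+\Delta_2\xi_t$. Then
$$d_{t+1}=Fd_t+\Delta_1\xi_t+(L_t-G)\iota_t,\qquad y_t-\hat C\hat x_t=\iota_t+\omega_t.$$
By (3.2), $\hat x'-\hat x=\Phi\iota+\Phi\omega$, where $(\Phi u)_t=\sum_{s<t}\Phi_{ts}u_s$. The cost increase is the average over $N<t\le2N$ of
$$\mathbb E\big[|(\Phi\iota)_t|^2+2(\Phi\omega-d)_t^\top(\Phi\iota)_t\big]+\mathbb E\big[|(\Phi\omega)_t|^2-2d_t^\top(\Phi\omega)_t\big].\tag{D.3}$$
Since $|\Delta_i\xi_t|_2\le|\Delta_ix_t|_2$, Young's inequality and (A.1) show that the second expectation averages to $O(r^2)$.

For the first expectation, $d_t$ and $\omega_t$ are orthogonal to $\iota_s$ when $t\le s$. For $k\ge1$, we have $\mathbb E\xi_{s+k}\iota_s^\top=A^{k-1}L_s\Lambda_s$. So $\mathbb Ed_{s+k}\iota_s^\top$ and $\mathbb E\omega_{s+k}\iota_s^\top$ satisfy (3.3), with $R_1$ replaced by $(L_s-G)\Lambda_s$ and $\Xi_k$ replaced by $A^{k-1}L_s\Lambda_s$.

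By (A.1), (3.1) and (D.2), they differ from $R_k$ and $T_k$ by $O((r^2+\gamma^s)\sigma^k)$. The first expectation in (D.3) therefore differs from $\sum_{s<t}\psi_{ts}$ by
$$O\Big(\sum_{s<t}\gamma^{(t-s)/4}(r^2+\gamma^s)\Big)=O(r^2).\qquad∎$$

**Lemma D.2.** For a sufficiently large constant $p$, given (3.1), every $\vartheta$ satisfies
$$\sum_Up^2\ell_U(\vartheta)^2+\sum_{i=1}^2\|\Delta_i(I-\hat\Pi)\|_F^2\gtrsim\|\vartheta\|^2.$$

*Proof.* Let $\ell_U^\infty=\sum_{0\le s<t}\psi_{ts}$, computed for a single burst followed by zeros. The window $(N,2N]$ consists of $N/p$ whole periods. Terms $\psi_{ts}$ with $ip\le s<t\le(i+1)p$ agree with their single-burst values. All other nonzero terms have $t-s\ge p-n-1$. By (D.1),
$$|p\,\ell_U(\vartheta)-\ell_U^\infty(\vartheta)|\lesssim\gamma^{p/4}\|\vartheta\|.$$
It is thus enough to prove the bound with $\ell_U^\infty$ in place of $p\,\ell_U$.

For small $\epsilon$, the data $(F,G,\hat C,\hat\Lambda,\sigma)$ lie in a fixed compact set. On this set, the spectral gap and (D.1) hold, $(\hat A,G)$ is controllable, $\hat C\neq0$ and $\hat\Lambda>0$. The linear maps involved are continuous in the data. So it suffices to show that $\vartheta=0$ whenever all $\ell_U^\infty(\vartheta)$ vanish and $\Delta_i\hat\Pi=\Delta_i$ for $i=1,2$.

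The function $\ell_U^\infty(\vartheta)$ has degree at most two in each entry of $U$. It therefore vanishes for all real bursts. Put
$$\Omega=\sum_{i\ge0}(F^\top)^iF^i,\qquad S_k=\sum_{i\ge0}(F^\top)^iR_{k+i}.$$
When only $U_0$ is nonzero,
$$\ell_U^\infty=\operatorname{Tr}(U_0^\top\Omega U_0\Lambda)-2\operatorname{Tr}(U_0^\top S_1).$$
Hence $\Lambda=0$ and $S_1=0$.

Fix $u$ with $g=\hat Cu\ne0$. For $1\le k\le n+1$ and any $b\in\mathbb R^m$, choose
$$U_0=ub^\top,\qquad U_j=(Fu-u)g^\top/|g|^2\quad(0<j<k),\qquad U_j=0\quad(j>k),$$
and leave $U_k$ free. Then $(F-U_j\hat C)u=u$ for $0<j<k$, so $\hat C\Phi_{k0}=gb^\top$.

Suppose $T_1,\dots,T_{k-1}$ vanish. The terms of $\ell_U^\infty$ involving $R$ are affine in $U_k$. Among those involving $T$, only $(s,j)=(0,k)$ remains. The part quadratic in $U_k$ is therefore
$$-2\operatorname{Tr}(U_k^\top\Omega U_kT_kbg^\top).$$
Taking $U_k=\mathbf e_1f^\top$ gives $(f^\top T_kb)(g^\top f)=0$ for all $f$ and $b$. So $T_k=0$, and by induction $T_1=\dots=T_{n+1}=0$.

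Only the terms involving $R$ now remain. Subtracting the same burst with $U_0=0$ gives $\sum_{t>0}\operatorname{Tr}\Phi_{t0}^\top R_t=0$. The part linear in $U_k$ is $-(U_kg)^\top S_{k+1}b$, so $S_{k+1}=0$. Hence $R_k=S_k-F^\top S_{k+1}=0$ for $k\le n+1$.

By (3.3), $\Delta_0=0$ and $\Delta_i\hat A^{k-1}G=0$ for $k\le n$ and $i=1,2$. Controllability gives $\Delta_1=0$ and $\Delta_2=0$. ∎

To finish the proof of the theorem, note that the filter (3.2) has $A-F_t-G_tC=\Delta_1-U_t\Delta_2$, with $\Delta_i$ at their target values. Its samples have variance $O(1/N)$ by (A.5). Lemma D.1 and Chebyshev's inequality show that, with probability at least $0.99$, the objective (3.4) is $O(\epsilon^2)$ at $\vartheta^*$, and hence at $\hat\vartheta$.

Lemma D.2 then gives $\|\hat\vartheta-\vartheta^*\|\lesssim\epsilon$. Finally, $L^*=G+\Delta_0$ and $F^*=F+\Delta_1-\Delta_0\hat C-\Delta_0\Delta_2$, where the last term is $O(\epsilon)$. ∎

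### E. Proof of Theorem 4.2

Write $a=A$. The ratio $s=\Sigma^*/V$ satisfies $s=a^2s/(1+s)+1/V$, and $L^*=as/(1+s)$. Thus $|\partial L^*/\partial V|\gtrsim1$ on $\Theta_0$. Choose $V_0=1$ and $V_1=1+c\epsilon$ so that, for every $a$, the two gains differ by more than $2\epsilon$.

A successful algorithm distinguishes $V_0$ from $V_1$. Even if all the noises are revealed, each time step contributes Kullback–Leibler divergence $O(\epsilon^2)$. Pinsker's inequality gives $T\gtrsim\epsilon^{-2}$ and $KH\gtrsim\epsilon^{-2}$.

For the remaining bound, let $a$ be uniform on $[2,3]$. Put $P=c_1KH$, where $c_1$ is a large absolute integer, and $\eta=P^{-11K}$.

**Structure of a call.** For a query $(F_t,G_t)_{t<h}$, write $\hat x_t=b_t+\sum_{s<t}k_{ts}y_s$. Let $k_t=(k_{ts})_s\in\mathbb R^h$, padded with zeros. The error vector is $\mathsf M(a)\omega-b$, where $\omega=(x_0,w,v)$.

The entries of $\mathsf M$ are polynomials in $a$ of degree at most $H$. In row $t$, the coefficient of $v$ is $-k_t$, and the coefficient of $x_0$ is $p_t(a)$, where
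$$p_t(z)=z^t-\sum_{s<t}k_{ts}z^s.$$
The learner knows $b$, so the answer is equivalent to
$$Z=J_h-|b|^2=|\mathsf M\omega|^2-2b^\top\mathsf M\omega.$$
Put $R=\|\mathsf M(a)\|_F\ge1$ and $\mu(a)=R^4+|\mathsf M^\top b|^2$. Then $\mu$ is a nonzero polynomial of degree at most $4H$.

For $t<t'$, let $\beta=F_{t'-1}\cdots F_t$. We have $k_{t'}=\beta k_t+u$, with $u$ supported on $[t,t')$, and
$$p_{t'}(z)-\beta p_t(z)=z^tq_{tt'}(z),\qquad q_{tt'}(z)=z^{t'-t}-\beta-\sum_{s=t}^{t'-1}u_sz^{s-t}.\tag{E.1}$$
Call $a$ *regular* for the query if it has distance at least $\eta$ from all complex roots of $\mu$ and of the $q_{tt'}$. There are at most $P^3$ such roots.

**Few noise directions matter.** Scan $t=1,\dots,h$, and select $t$ when $k_t$ has distance greater than $RP^{-5}$ from the span of the previously selected rows. We claim that, for regular $a$, only $O(K\log^2P)$ rows are selected.

Let $t<t'$ be consecutive selected times. The vectors $k_t$ and $u$ have disjoint supports, both have norm greater than $RP^{-5}$, and $|k_{t'}|\le R$. Hence $|\beta|\le P^5$.

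The Euclidean norm $\|q\|$ of the coefficients of $q=q_{tt'}$ is at least $\max\{1,|u|-|\beta|\}\ge|u|/(1+|\beta|)$. Each root $z_i$ satisfies $|a-z_i|\ge(\eta/5)(1+|z_i|)$. Since $q$ is monic, $\|q\|\le\prod_i(1+|z_i|)$. Therefore
$$|q(a)|\ge(\eta/5)^{t'-t}\,\frac{RP^{-5}}{1+P^5}.$$
On the other hand, (E.1) gives $2^t|q(a)|\le(1+P^5)R$. Combining the two bounds,
$$t'-t\ge\frac{t-\log_2(4P^{15})}{\log_2(5/\eta)}.$$
After time $O(\log P)$, successive selected times thus grow by a factor $1+\Omega(1/(K\log P))$. This proves the claim.

Let $\Pi$ project onto the span of the selected rows and the vector $\sum_tb_tk_t$. Let $\tilde Z$ be $Z$ with $v$ replaced by $\Pi v$. The linear term of $Z$ is unchanged, so Cauchy–Schwarz gives
$$\mathbb E|Z-\tilde Z|\lesssim\sqrt H\,R^2P^{-5}\le\sqrt\mu\,P^{-4},\qquad\mathbb E|\tilde Z|\lesssim\sqrt\mu.\tag{E.2}$$

**Smoothness of the answer.** The Gaussian variance formula gives
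$$\operatorname{Var}Z\gtrsim\|\mathsf M^\top\mathsf M\|_F^2+|\mathsf M^\top\mathsf M\,\mathbb E\omega-\mathsf M^\top b|^2\gtrsim\|\mathsf M^\top\mathsf M\|_F^2+|\mathsf M^\top b|^2\gtrsim\mu/H.$$
After diagonalization, $Z$ is a constant plus at most $2H+1$ independent terms $\lambda g^2+\lambda'g$, with $g$ standard normal. One of these has standard deviation $\gtrsim\sqrt\mu/H$.

Normalize that term to have variance one. The Carbery–Wright inequality [15] states that $\Pr(|f(g)|\le s|f(g)|_2)\lesssim\sqrt s$ for every nonzero quadratic $f$. So any interval of length $s$ has probability $O(\sqrt s)$.

On each branch, the density of the term is proportional to $e^{-g^2/2}/|2\lambda g+\lambda'|$, which has at most two critical points. The density is therefore a sum of at most four nonnegative functions, each monotone on an interval and zero elsewhere. Shifting such a function by $s$ changes it in $L^1$ by at most twice its largest integral over an interval of length $s$. Undoing the normalization,
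$$d_{\rm TV}(Z,Z+s)\lesssim\big(|s|H/\sqrt\mu\big)^{1/2}.\tag{E.3}$$

**A finite-alphabet oracle.** Define a surrogate oracle that aborts when $a$ is not regular. Otherwise, let $\kappa$ be the power of two in $(\sqrt\mu P^{-3}/2,\ \sqrt\mu P^{-3}]$. With a fresh uniform variable $\upsilon\in[0,1]$, the oracle returns
$$\kappa(i-\upsilon),\qquad i=\lfloor\tilde Z/\kappa+\upsilon\rfloor\ \text{ clipped to }[-P^4,P^4].$$
This is subtractive dithering [16]. Before clipping, the answer has the law of $\tilde Z-\kappa\upsilon$.

By (E.2), clipping has probability $O(1/P)$, and
$$d_{\rm TV}(\tilde Z-\kappa\upsilon,\ Z-\kappa\upsilon)\le\mathbb E|Z-\tilde Z|/\kappa\lesssim1/P.$$
Together with (E.3), this shows that each non-aborted answer is within $O(1/P)$ of the true answer in total variation.

**Aborts are rare.** For a fixed query, $\mu(a)$ varies over regular $a$ by a factor of at most $(1+1/\eta)^{4H}$. So $\kappa$ takes $O(HK\log P)\le P^2$ values, and $(\kappa,i)$ takes at most $P^7$ values.

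Fix the algorithm's randomness and all the dithers. The possible queries then form a tree with at most $P^{7K}$ nodes, and this tree does not depend on $a$. The values of $a$ that are irregular at some node have measure at most $2\eta P^{7K+3}\le2/P$.

Coupling the two oracles call by call shows that, for large $c_1$, the algorithm succeeds against the surrogate with probability at least $2/3-O(K/P)\ge0.6$. This holds under both $V_0$ and $V_1$.

**Information.** Given $a$, the fixed randomness and the past, a surrogate answer is a function of $(x_0,w,\Pi v)$. Neither this function nor $\Pi$ depends on $V$. The answer therefore contributes divergence $O(\epsilon^2\operatorname{rank}\Pi)=O(\epsilon^2K\log^2P)$.

By the chain rule, the joint laws of $a$ and the run have divergence $O(\epsilon^2K^2\log^2P)$. The two success events are disjoint, so these laws have total variation distance at least $0.2$. Pinsker's inequality gives $K\log(c_1KH)\gtrsim1/\epsilon$. Either $K\ge1/\epsilon$ or $\log(c_1KH)\lesssim\log(H/\epsilon)$, and the theorem follows in both cases. ∎

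### F. Proof of Proposition 4.3

Use filters of period at most $n+1$. In each period, reset the estimate with $F_t=0$, and accumulate a linear function $f$ of the outputs using $F_t=I$. At the last step, multiply both gains by $\alpha\in\{0,\pm1\}$. The stationary mean cost per period is
$$\text{const}-2\alpha\,\mathbb E[x^\top f]+\alpha^2\,\mathbb E|f|^2.$$

Since $A$ is stable, the average over $N$ periods has bias $O(1/N)$. The stacked errors have a second-moment matrix of bounded norm, so the variance is also $O(1/N)$, as in Appendix A. With $N\asymp\epsilon^{-2}$, a constant number of calls thus estimate the stationary moments
$$\mathcal X_k=\mathbb Ex_{t+k}y_t^\top\quad(1\le k\le n+1),\qquad \mathcal Y_k=\mathbb Ey_{t+k}y_t^\top\quad(0\le k\le n)$$
within $O(\epsilon)$, with probability $0.9$.

For $k\ge1$, we have $\mathcal X_{k+1}=A\mathcal X_k$ and $\mathcal Y_k=C\mathcal X_k$. The range of $[\mathcal X_1\cdots\mathcal X_n]$ is $A$-invariant and contains the range of every $\mathcal X_k$. It therefore contains the range of $L^*\Lambda^*$, which is the stationary correlation $\mathbb Ex_{t+1}\iota_t^\top$. By Assumption 2.2, this range is $\mathbb R^n$. So the moments determine $A$ and $C$ within $O(\epsilon)$, uniformly on $\Theta$.

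The stationary second moment $S$ of $\xi_t$ is the unique stabilizing solution of
$$S=ASA^\top+L(\mathcal Y_0-CSC^\top)L^\top,\qquad L=(\mathcal X_1-ASC^\top)(\mathcal Y_0-CSC^\top)^{-1},$$
and its gain is $L=L^*$. The derivative of this equation in $S$ is again $X\mapsto X-F^*XF^{*\top}$. The implicit function theorem and compactness give $\pi^*$ within $O(\epsilon)$. Rescaling $\epsilon$ and repeating as in Theorem 4.1 completes the proof. ∎
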